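\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[inline]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\hop}{\mathsf{H}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}
\title{A Sliding-Window Proof of the Frequency-Domain~Willems'~Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The frequency-domain version of Willems' fundamental lemma, due to Meijer, Scheres, Nouwens, Dolk and Heemels, concerns a controllable discrete-time linear time-invariant system with $n_x$ states. It asserts that exact steady-state spectral samples, whose inputs are persistently exciting of order $L+n_x$, generate all input-output trajectories of length $L$. We give a short, self-contained proof of this result and of the accompanying rank condition, for one or several data sets, under the original assumptions. The proof rests on one observation: if the data miss a direction at some window length, then they miss strictly more directions at the next length. To see this, it suffices to steer the system from rest to a window that the data miss. No left kernels, polynomials, Markov parameters or Cayley--Hamilton theorem are needed. The same observation also proves the time-domain lemma.
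\end{abstract}

\section{Introduction}
\label{sec:introduction}
\IEEEPARstart{F}{or} a controllable linear time-invariant (LTI) system with $n_x$ states, Willems' fundamental lemma (WFL)~\cite{Willems2005} guarantees that the length-$L$ segments of a measured trajectory span all trajectories of that length, provided that the input is persistently exciting (PE) of order $L+n_x$. Much of direct data-driven control is built on this fact, see, e.g.,~\cite{Coulson2019,DePersis2020}. Meijer \emph{et al.}~\cite[Theorems~1 and~2]{Meijer2025} showed that samples of steady-state spectra can take the place of the measured trajectory, also for unstable systems, and based a predictive control scheme on this result.

Several proofs of WFL are available. The original one~\cite{Willems2005} works with polynomial annihilators. The state-space proof in~\cite{vanWaarde2020}, which~\cite{Meijer2025} adapts to spectral data, constructs $n_x+1$ vectors in the left kernel of a data matrix and then applies the Cayley--Hamilton theorem. The proof in~\cite{Berberich2023}, which builds on~\cite{Green1986}, uses the Cayley--Hamilton theorem to obtain a difference equation, and then shows that a structured matrix of its coefficients has full row rank. Single-input systems are treated by means of signal generators in~\cite{Markovsky2023,Yang2026}, and the extent to which the assumptions can be weakened is studied in~\cite{Yu2021,Camlibel2024,Shakouri2025}.

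In this paper, we prove the frequency-domain WFL at full strength without these algebraic constructions. We count the input-state directions that are missing from the data at each window length, and observe that
\begin{enumerate*}[label=(\alph*)]
\item\label{item:grow} by controllability, this number increases strictly with the length once it is positive, and
\item\label{item:cap} by persistence of excitation, it is at most $n_x$ at length $L+n_x$.
\end{enumerate*}
Hence, it is zero at length $L$.

Both observations have antecedents. The bound~\ref{item:cap}, and the idea of comparing the lengths $L$ and $L+n_x$, come from~\cite{Willems2005,vanWaarde2020}. Dimension increments between consecutive lengths are a classical tool in behavioral theory~\cite{Willems1986}, see also~\cite{Camlibel2024}. The closest precursor of~\ref{item:grow} is van Waarde's work on online experiment design~\cite[proof of Theorem~2]{vanWaarde2022}, which in turn draws on~\cite{Hautus1977}. It is shown there, by an induction on left kernels and under a condition on the latest sample, that an input-state Hankel matrix whose last input block is unconstrained has full row rank. This is used to gain rank as \emph{columns} are added. Our contribution is a direct steering argument for~\ref{item:grow}, together with the remark that applying it as \emph{rows} are added proves WFL. To the best of our knowledge, this proof is new. The versions of WFL that it establishes are not.

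Section~\ref{sec:preliminaries} fixes the notation, and Section~\ref{sec:problem-setting} describes the data. Section~\ref{sec:main} states the key lemma and the theorem, and compares our proof with earlier ones. Section~\ref{sec:applications} gives two further uses of the count, and Section~\ref{sec:conclusions} concludes. The proofs are given in full in the Appendix.

\section{Preliminaries}
\label{sec:preliminaries}
\subsection{Basic notation}
We write $\mathbb{Z}_{[r,s]}=\{r,\hdots,s\}$, $\mathbb{Z}_{\geqslant r}=\{r,r+1,\hdots\}$ and $j^2=-1$. The symbols $P^\top$, $P^*$, $P^\hop$ and $\Re P$ stand for the transpose, entrywise conjugate, conjugate transpose and real part of a matrix $P$. Parentheses stack vectors into a column, and $v_{[r,s]}\coloneqq(v_r,\hdots,v_s)$.

\subsection{Trajectories and windows}
We study the real LTI system
\begin{equation}\label{eq:system}
    \Sigma\colon\quad x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
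\end{equation}
with state $x_k\in\mathbb{R}^{n_x}$, input $u_k\in\mathbb{R}^{n_u}$ and output $y_k\in\mathbb{R}^{n_y}$.
\begin{assumption}\label{asm:ctrb}
    $\Sigma$ is controllable, i.e., every state can be reached from the origin in finitely many steps.
\end{assumption}
\begin{definition}\label{def:window}
    A trajectory of $\Sigma$ is a real solution $(u,x,y)$ of~\eqref{eq:system} on a finite or infinite interval of $\mathbb{Z}$, and $(u,y)$ is then an input-output trajectory. If the interval contains $\mathbb{Z}_{[k,k+\ell-1]}$, $\ell\in\mathbb{Z}_{\geqslant1}$, then
    \begin{equation*}
        (x_k,u_{[k,k+\ell-1]})\in\mathbb{R}^{n_x+n_u\ell}
    \end{equation*}
    is the $\ell$-window of the trajectory at time $k$.
\end{definition}

\section{Problem setting}
\label{sec:problem-setting}
We adopt the setting of~\cite{Meijer2025} in a more compact notation. Let $M,E\in\mathbb{Z}_{\geqslant1}$, and let $z_i\coloneqq e^{j\pi i/M}$ for $i\in\mathbb{Z}_{[0,M-1]}$. The data for a signal $v\in\{u,x,y\}$ form a sequence $\hat V=\{\hat V_i\}_{i\in\mathbb{Z}_{[0,M-1]}}$ of matrices $\hat V_i\in\mathbb{C}^{n_v\times E}$. Column $e$ of $\hat V_i$ is the spectral sample of data set $e$ at the frequency $\pi i/M$.
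\begin{definition}\label{def:spectra}
    The triplet $(\hat U,\hat X,\hat Y)$ is a collection of $E$ input-state-output spectra of $\Sigma$, if $\hat U_0$, $\hat X_0$ and $\hat Y_0$ are real and, for all $i\in\mathbb{Z}_{[0,M-1]}$,
    \begin{equation}\label{eq:fd-system}
        z_i\hat X_i=A\hat X_i+B\hat U_i,\qquad \hat Y_i=C\hat X_i+D\hat U_i.
    \end{equation}
\end{definition}

With $R_k(\hat V)\coloneqq\begin{bmatrix}z_1^k\hat V_1&\hdots&z_{M-1}^k\hat V_{M-1}\end{bmatrix}$, the data matrix of depth $\ell$ introduced in~\cite{Meijer2025} reads
\begin{equation}\label{eq:Psi}
    \Psi_\ell(\hat V)\coloneqq\begin{bmatrix}
        \hat V_0&R_0(\hat V)&R_0(\hat V)^*\\
        \vdots&\vdots&\vdots\\
        \hat V_0&R_{\ell-1}(\hat V)&R_{\ell-1}(\hat V)^*
    \end{bmatrix}.
\end{equation}
Its columns are combined using coefficients from the real vector space
\begin{equation*}
    \mathcal{G}\coloneqq\{(G_0,G_1,G_1^*)\mid G_0\in\mathbb{R}^E,~G_1\in\mathbb{C}^{E(M-1)}\}.
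\end{equation*}
\begin{definition}\label{def:CPE}
    The input data $\hat U$ are collectively persistently exciting (CPE) of order $\ell$, if $\Psi_\ell(\hat U)$ has full row rank.
\end{definition}

For $E=1$, this is the frequency-domain notion of PE in~\cite{Meijer2025}. Our aim is to show, as directly as possible, that CPE data represent all trajectories of $\Sigma$ of a given length.

\section{Willems' lemma in frequency domain}
\label{sec:main}
\subsection{Missing directions}
Let $\mathcal{S}$ be any set of trajectories of $\Sigma$. We denote by $\mathcal{W}_\ell$ the real span of all their $\ell$-windows, and by
\begin{equation*}
    d_\ell\coloneqq n_x+n_u\ell-\dim\mathcal{W}_\ell
\end{equation*}
the number of directions that these windows miss.
\begin{lemma}\label{lem:growth}
    Let $\Sigma$ satisfy Assumption~\ref{asm:ctrb}. Then, for all $\ell\in\mathbb{Z}_{\geqslant1}$,
    \begin{equation}\label{eq:growth}
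        d_\ell>0\implies d_{\ell+1}>d_\ell.
    \end{equation}
    In particular, if $L\in\mathbb{Z}_{\geqslant1}$ and $d_{L+n_x}\leqslant n_x$, then $d_L=0$.
\end{lemma}

The idea of the proof, given in the Appendix, is that a window sliding along a trajectory from rest to a point outside $\mathcal{W}_\ell$ has to leave $\mathcal{W}_\ell$ at some step. That step is a new missing direction at length $\ell+1$.

\subsection{The frequency-domain fundamental lemma}
The next result is~\cite[Theorem~2]{Meijer2025}. Its special case $E=1$ is~\cite[Theorem~1]{Meijer2025}.
\begin{theorem}\label{thm:fd-WFL}
    Let $\Sigma$ satisfy Assumption~\ref{asm:ctrb}, let $L\in\mathbb{Z}_{\geqslant1}$, and let $(\hat U,\hat X,\hat Y)$ be a collection of $E$ input-state-output spectra of $\Sigma$ with $\hat U$ CPE of order $L+n_x$. Then:
    \begin{enumerate}[label=(\roman*)]
        \item\label{item:rank} The matrix $\begin{bmatrix}\Psi_1(\hat X)\\ \Psi_L(\hat U)\end{bmatrix}$ has full row rank;
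        \item\label{item:traj} A real pair $(u_{[0,L-1]},y_{[0,L-1]})$ is an input-output trajectory of $\Sigma$ if and only if, for some $G\in\mathcal{G}$,
        \begin{equation}\label{eq:representation}
            \begin{bmatrix}u_{[0,L-1]}\\ y_{[0,L-1]}\end{bmatrix}=\begin{bmatrix}\Psi_L(\hat U)\\ \Psi_L(\hat Y)\end{bmatrix}G.
        \end{equation}
    \end{enumerate}
\end{theorem}

In the Appendix, we obtain Theorem~\ref{thm:fd-WFL} by applying Lemma~\ref{lem:growth} to the real multi-sines generated by the data. Neither stability nor observability is required, and the $z_i$ may be eigenvalues of $A$.

\subsection{Comparison with earlier proofs}
The following points indicate what is saved and what is not.
\begin{itemize}[leftmargin=*]
    \item The proofs in~\cite{vanWaarde2020,Meijer2025} shift a left-kernel vector $n_x$ times and bound the dimension of the kernel. They then perform a triangular elimination on the input part, apply the Cayley--Hamilton theorem, use PE a second time, and perform a second elimination to arrive at the Kalman rank test. Of these steps, we keep only the dimension bound. The others are replaced by following one trajectory.
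    \item The route of~\cite{Green1986,Berberich2023} requires an annihilating polynomial of $A$, the resulting difference equation, and a rank argument that relates its coefficients to the Markov parameters. In our proof, no power of $A$ is ever formed. Controllability is used once, in the form of its definition, and PE is used once.
    \item The algebra in those proofs has uses beyond Theorem~\ref{thm:fd-WFL}. In the time domain, it yields singular-value bounds~\cite{Berberich2023} and a lower order of PE when the minimal polynomial of $A$ has small degree~\cite{Yu2021}. We do not claim these refinements.
\end{itemize}

\section{Applications}
\label{sec:applications}
\subsection{Time-domain data}
Since Lemma~\ref{lem:growth} allows finite trajectories, it also gives the time-domain WFL~\cite{Willems2005} and its extension to several data sets~\cite{vanWaarde2020}.
\begin{proposition}\label{prop:td-WFL}
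    Let $\Sigma$ satisfy Assumption~\ref{asm:ctrb}, let $L\in\mathbb{Z}_{\geqslant1}$, and let $\mathcal{S}$ be a set of trajectories whose input segments of length $L+n_x$ together span $\mathbb{R}^{n_u(L+n_x)}$. Then their $L$-windows span $\mathbb{R}^{n_x+n_uL}$, and their input-output segments of length $L$ span the space of all input-output trajectories of length $L$.
\end{proposition}

\subsection{The order of excitation}
The count explains the order $L+n_x$. Excitation of the input leaves at most $n_x$ directions missing, and each shortening of the window recovers at least one of them. It may recover only one.
\begin{example}[Frequency-response samples]
    Let $\Sigma$ be controllable with $n_u=1$, let $N\coloneqq2M-1>n_x$, and suppose that no $z_i$ is an eigenvalue of $A$. Take $E=1$ and $\hat U_i=1$, so that~\eqref{eq:fd-system} determines $\hat X$ and $\hat Y$. Then $\Psi_N(\hat U)$ is a Vandermonde matrix with $N$ distinct nodes, so $\hat U$ is CPE of order $N$. The matrix in Theorem~\ref{thm:fd-WFL}.\ref{item:rank} has $N$ columns and is thus invertible for $L=N-n_x$. For larger $L$, its rank stays $N$, and exactly $L+n_x-N$ directions are missing. Taking $L=N-n_x+1$ recovers the familiar fact that order $L+n_x-1$ is not sufficient for statement~\ref{item:rank}.
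\end{example}

\section{Conclusions}
\label{sec:conclusions}
For a controllable LTI system, the number of directions missed by the windows of any set of trajectories grows strictly with the window length once it is positive. We proved this by steering the system from rest, and deduced both statements of the frequency-domain WFL for any number of exact data sets, as well as the time-domain WFL. The two versions differ only in the set of trajectories to which the count is applied.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Lemma~\ref{lem:growth}}
Dropping the last input of an $(\ell+1)$-window leaves an $\ell$-window of the same trajectory. Hence,
\begin{equation}\label{eq:inclusion}
    \mathcal{W}_{\ell+1}\subseteq\mathcal{W}_\ell\times\mathbb{R}^{n_u}.
\end{equation}
The two sides have codimensions $d_{\ell+1}$ and $d_\ell$, so we must show that the inclusion is strict when $d_\ell>0$.

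Choose a state $\xi$ and an input sequence $\nu$ of length $\ell$ with $(\xi,\nu)\notin\mathcal{W}_\ell$. Keep $\Sigma$ at rest for $\ell$ steps, steer it to $\xi$ using Assumption~\ref{asm:ctrb}, and then apply $\nu$. The first $\ell$-window of this trajectory is $0\in\mathcal{W}_\ell$ and the last is $(\xi,\nu)\notin\mathcal{W}_\ell$. Thus, at some time $k$,
\begin{equation*}
    (x_k,u_{[k,k+\ell-1]})\in\mathcal{W}_\ell,\qquad (x_{k+1},u_{[k+1,k+\ell]})\notin\mathcal{W}_\ell.
\end{equation*}
By the first relation, $(x_k,u_{[k,k+\ell]})$ lies in $\mathcal{W}_\ell\times\mathbb{R}^{n_u}$. By the second, it does not lie in $\mathcal{W}_{\ell+1}$. Indeed, the linear map
\begin{equation*}
    (a,b_0,\hdots,b_\ell)\mapsto(Aa+Bb_0,b_1,\hdots,b_\ell)
\end{equation*}
sends each $(\ell+1)$-window of any trajectory to the $\ell$-window one step later, and therefore sends $\mathcal{W}_{\ell+1}$ into $\mathcal{W}_\ell$. So~\eqref{eq:inclusion} is strict, which proves~\eqref{eq:growth}.

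If $d_L\geqslant1$, then applying~\eqref{eq:growth} $n_x$ times gives $d_{L+n_x}\geqslant n_x+1$. This proves the last claim.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:fd-WFL}}
For $G=(G_0,G_1,G_1^*)\in\mathcal{G}$, write $G_1=(g_1,\hdots,g_{M-1})$ with $g_i\in\mathbb{C}^E$. For $v\in\{u,x,y\}$, define the multi-sine
\begin{equation*}
    v^G_k\coloneqq\hat V_0G_0+2\Re\sum_{i=1}^{M-1}z_i^k\hat V_ig_i,\qquad k\in\mathbb{Z}.
\end{equation*}
By~\eqref{eq:fd-system}, and because $A,B,C,D$ are real, $(u^G,x^G,y^G)$ is a trajectory of $\Sigma$. By~\eqref{eq:Psi},
\begin{equation}\label{eq:segments}
    v^G_{[0,\ell-1]}=\Psi_\ell(\hat V)G.
\end{equation}
Let $\mathcal{S}$ be the set of these trajectories. It is a real vector space, and it is invariant under time shifts, since shifting by $k$ steps replaces $g_i$ by $z_i^kg_i$. Hence,
\begin{equation}\label{eq:W}
    \mathcal{W}_\ell=\{(x_0^G,u^G_{[0,\ell-1]})\mid G\in\mathcal{G}\}=\begin{bmatrix}\Psi_1(\hat X)\\ \Psi_\ell(\hat U)\end{bmatrix}\mathcal{G}.
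\end{equation}

Let $\Psi\coloneqq\Psi_{L+n_x}(\hat U)$. By the conjugate structure in~\eqref{eq:Psi}, $\Psi\Psi^\hop$ is real and $\Psi^\hop$ maps real vectors into $\mathcal{G}$. By CPE, every $w\in\mathbb{R}^{n_u(L+n_x)}$ therefore equals $\Psi G$ with $G=\Psi^\hop(\Psi\Psi^\hop)^{-1}w\in\mathcal{G}$. It follows from~\eqref{eq:W} that $\dim\mathcal{W}_{L+n_x}\geqslant n_u(L+n_x)$, i.e., $d_{L+n_x}\leqslant n_x$. Lemma~\ref{lem:growth} now gives
\begin{equation}\label{eq:full}
    \mathcal{W}_L=\mathbb{R}^{n_x+n_uL}.
\end{equation}

\subsubsection{Proof of statement~\ref{item:rank}}
By~\eqref{eq:W} and~\eqref{eq:full}, the image of the matrix contains every standard basis vector.

\subsubsection{Proof of statement~\ref{item:traj}}
By~\eqref{eq:segments}, the right-hand side of~\eqref{eq:representation} is the input-output trajectory $(u^G_{[0,L-1]},y^G_{[0,L-1]})$. Conversely, let $(u,x,y)$ be a trajectory on $\mathbb{Z}_{[0,L-1]}$. By~\eqref{eq:W} and~\eqref{eq:full}, some $G\in\mathcal{G}$ satisfies $x_0^G=x_0$ and $u^G_{[0,L-1]}=u_{[0,L-1]}$. The initial state and the input determine the output, so $y^G_{[0,L-1]}=y_{[0,L-1]}$, and~\eqref{eq:representation} holds.\hfill$\blacksquare$

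\subsection{Proof of Proposition~\ref{prop:td-WFL}}
By hypothesis, $\mathcal{W}_{L+n_x}$ projects onto $\mathbb{R}^{n_u(L+n_x)}$. Thus $d_{L+n_x}\leqslant n_x$, and Lemma~\ref{lem:growth} gives $d_L=0$, which is the first claim. For the second, apply the linear map that sends an $L$-window to the input-output segment it generates through~\eqref{eq:system}. The image of this map is the space of all input-output trajectories of length $L$.\hfill$\blacksquare$

\end{document}
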